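\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}

\newcommand{\pla}{\mathit{pla}}
\newcommand{\dy}{\mathit{dy}}
\newcommand{\Mis}{\mathit{Mis}}
\newcommand{\ex}{\mathit{ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Learning Probabilities by Acting on Beliefs:\\ Ockham's Razor in Place of Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baltag, Rafiee Rad and Smets showed that an agent who ranks distributions by plausibility, and multiplies plausibilities by likelihoods, approaches the truth when a sample is supplied to her. We ask what happens when she sees only the results of her own choices, and never makes a choice that she believes to be suboptimal. She has finitely many plans, which draw from finitely many urns with finitely many outcomes, and her knowledge is a finite set of linear inequalities. This covers bandits and episodic Markov decision processes. We consider worlds in which all outcomes have positive probability. Give a world plausibility $4^{-j}$ if its optimal value has $j$ binary digits. We prove that, if no plan's value is known exactly, then in \emph{every} such world this agent almost surely makes only $O(\log T)$ suboptimal choices in $T$ rounds. She needs no clock, no randomisation and no bonus for exploring. We also determine exactly which of these problems admit a plausibility map whose frequency of mistakes always vanishes. Already for two coins, no continuous map and no summable map has this property, and neither does any discounting Bayesian who allows that the coins may differ. For bandits, our map attains the Lai--Robbins constant in expectation in almost every world. For bounded maps, exceptions to this last statement are unavoidable.
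\end{abstract}

\section{Introduction}

The aim of this paper is to show that an agent can learn what is best to do while always doing what she currently believes to be best. Consider two coins of unknown bias. Each day the agent tosses one of them, and she is paid if it lands Heads. Suppose the better coin has an unlucky start. She comes to believe that it is the worse one and stops tossing it, and so she never gets the evidence that would correct her. This trap is known as \emph{incomplete learning} in economics \cite{Roth} and as the \emph{closed-loop identifiability problem} in control theory \cite{BV}. The usual remedies make her act against her beliefs from time to time, or randomise, or distort her estimates by an optimistic bias that grows with the date.

Baltag, Rafiee Rad and Smets \cite{BRS,BRS2} proposed a model of belief about unknown probabilities. What the agent knows is a set of distributions. A \emph{plausibility map} ranks these, and she believes what holds in the most plausible ones. Observations multiply plausibilities by likelihoods, while higher-order information, in the form of linear inequalities, deletes distributions. Their motivation was practical: the agent should be able to decide at each moment on the basis of her beliefs, and still converge to the truth. They also stressed that plausibility differs from second-order probability, because it does not add up. Their convergence theorem, however, assumes that the sample keeps coming whatever the agent decides. It does not say whether deciding and converging remain compatible once the decisions determine the evidence.

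We show that they do, and that the failure of plausibility to add up is essential for this. We keep the definition of belief and both updates of \cite{BRS}. We only drop the requirement that the plausibility map be smooth, so as to allow a version of \emph{Ockham's Razor}: a world is plausible to the extent that the best expected payoff available in it is a simple number. In the \emph{dyadic map}, a world whose optimal value has $j$ binary digits gets plausibility $4^{-j}$.

Our main result concerns problems with finitely many plans and outcomes, in which the agent's knowledge is a polytope that does not fix the value of any plan. It says that in \emph{every} world with positive outcome probabilities, an agent who acts on the dyadic map almost surely makes $O(\log T)$ mistakes in $T$ rounds. The same map goes on working after finitely many further rational linear inequalities are announced, as long as they fix no value. When some values are known, we give a necessary and sufficient condition for some map to succeed.

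The reason is that a belief held for its simplicity is exposed to refutation. To believe that the first coin is best, the agent must attribute an exact, simple bias to it. The rival hypothesis attributes a simple bias to the second coin, and leaves the first one free. As she keeps tossing the first coin, her own hypothesis is tested and the rival is not. Sooner or later her hypothesis fails the test, by chance if for no other reason, and she changes her mind.

We then show, for two coins, that this guarantee is out of reach for the more familiar agents. It fails for every continuous plausibility map, and hence for all maps admitted in \cite{BRS}. It fails for every map with a finite sum, and hence for choosing the most probable hypothesis under a discrete prior. By a classical argument it also fails for Bayesians who discount the future and allow that the coins may differ.

Section 2 fixes the class of decision problems. In Section 3 we define what it is to act on a plausibility map, and state the positive results. Section 4 contains the negative ones. Section 5 compares our results with earlier work. The proofs are in the Appendix.

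\section{Preliminaries and Notation}

There are $m$ \emph{urns}, with disjoint finite sets of outcomes $O_1,\dots,O_m$, whose union is $O$. A \emph{world} $\mu=(\mu_1,\dots,\mu_m)$ gives a probability distribution for each urn. We view it as a vector in $[0,1]^O$, and call it \emph{positive} if all its coordinates are positive. The set of all worlds is $M_O$. We write $\norm{\cdot}$ for the maximum norm, and $\norm{\cdot}_J$ for the maximum over the outcomes of the urns in a set $J$. Draws are independent given the world. Logarithms are natural.

\begin{definition}[Decision problem]
A \emph{decision problem} consists of a polytope $M\subseteq M_O$ containing a positive world, and a finite non-empty set $A$ of \emph{plans}. Each plan $a$ comes with:
\begin{itemize}
\item a non-empty set $J_a$ of urns;
\item a \emph{value} $U_a(\mu)$, which is a real-analytic function of $(\mu_i)_{i\in J_a}$ on a neighbourhood of the projection of $M$ to these coordinates;
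\item a way of executing it, namely a tree of at most $H$ successive draws from urns in $J_a$, in which every urn of $J_a$ occurs somewhere. The tree may depend on earlier draws.
\end{itemize}
The \emph{optimal value} is $V(\mu)=\max_a U_a(\mu)$, and $a$ is \emph{optimal} in $\mu$ if $U_a(\mu)=V(\mu)$.
\end{definition}

Here $M$ represents the agent's knowledge, and ``polytope'' means that it is defined by finitely many non-strict linear inequalities. The positive worlds are dense in $M$.

\begin{example}
In the \emph{two-coin problem}, worlds are pairs of biases $(p,q)\in[0,1]^2$, and the two plans ``toss coin 1'' and ``toss coin 2'' have values $p$ and $q$. More generally, in a \emph{bandit problem} $M=M_O$, plan $a$ is a single draw from urn $a$, and $U_a$ is the expectation of a non-constant payoff function on $O_a$.
\end{example}

\begin{example}
A finite Markov decision process has one urn for each state and action, from which the next state is drawn. In the episodic version a plan is a policy for one episode, and its value is a polynomial. For the average-reward version, suppose that $M$ bounds all transition probabilities away from $0$. A plan is then a stationary policy, followed for two steps from the current state. Its value is its long-run average reward, a rational function.
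\end{example}

In each round $t=0,1,2,\dots$ the agent chooses a plan $a_t$, executes it and sees the draws. A \emph{strategy} gives $a_t$ as a function of the history. A strategy and a world $\mu$ determine a probability $\Prb_\mu$ on infinite histories. In the first $t$ rounds, $n_t(a)$ counts the uses of plan $a$, $N_t(i)$ the draws from urn $i$, and $N_t(o)$ the occurrences of outcome $o$. A \emph{mistake} is the choice of a plan that is not optimal in the true world, and $\Mis_T$ is the number of mistakes in the first $T$ rounds.

We need the following standard facts about the Kullback--Leibler divergence $D$.

\begin{proposition}\label{facts}
Let $x,y$ be distributions for one urn.
\begin{enumerate}
\item[(1)] $2\norm{x-y}^2\le D(x\|y)$, and $D(x\|y)\le\sum_o (x(o)-y(o))^2/y(o)$ if $y$ is positive.
\item[(2)] In $n$ draws from $y$ there are at most $(n+1)^{|O|}$ possible frequency vectors, and the vector $x$ has probability at most $e^{-nD(x\|y)}$.
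\item[(3)] For positive worlds $\nu,\mu$, any strategy, and any event $E$ determined by the first $T$ rounds,
\[\Prb_\nu(E)\log\frac1{\Prb_\mu(E)}\le \log 2+\sum_i \E_\nu[N_T(i)]\,D(\nu_i\|\mu_i).\]
\end{enumerate}
\end{proposition}
\begin{proof}
See \cite{CT}. Item (3) combines the chain rule with the data-processing inequality.
\end{proof}

\section{Acting on Plausibility}

We recall the definitions of \cite{BRS}, without the smoothness assumption made there. A \emph{plausibility map} is a function $\pla:M\to[0,\infty)$. After $t$ rounds it has become
\[\pla_t(\nu)=\pla(\nu)\prod_{o\in O}\nu(o)^{N_t(o)}.\]
The agent then \emph{believes} $P\subseteq M$ if $\{\nu\in M\mid \pla_t(\nu)\ge\pla_t(\xi)\}\subseteq P$ for some $\xi\in M$.

\begin{definition}[Acting on beliefs]
A plan is \emph{permitted} in a round if the agent does not believe that it is suboptimal. A strategy \emph{acts on} $\pla$ if it chooses only permitted plans. A strategy is \emph{reliable} if $\Mis_T/T\to0$ almost surely in every positive world of $M$. A map is \emph{reliable} if every strategy that acts on it is reliable.
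\end{definition}

Beliefs are consistent and closed under finite intersections, so some plan is always permitted. If $\pla_t$ attains its maximum, the permitted plans are those that are optimal in some most plausible world. Since reliability of a map is required for all ways of breaking ties, no exploration can be hidden in the tie-breaking.

\begin{definition}[The dyadic map]
Put $\dy(\nu)=4^{-j}$, where $j\ge0$ is least such that $2^jV(\nu)$ is an integer. Put $\dy(\nu)=0$ if there is no such $j$.
\end{definition}

\begin{examplecont}
Suppose that coin 2 has shown ten Tails in ten tosses, and that coin 1 has been tossed $n$ times with a frequency $f<1/2$ of Heads. Divide all plausibilities by the likelihood of the best-fitting world $(f,0)$. The world $(f,1/2)$ then scores $4^{-1}2^{-10}$, however large $n$ is. A world in which coin 1 is optimal, with a bias $v$ of $j$ digits, scores at most $4^{-j}e^{-nD(f\|v)}$.

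If the true bias of coin 1 is $1/3$, a good fit needs $2^{-j}$ to be roughly $n^{-1/2}$. The second score then falls roughly like $1/n$, and the agent returns to coin 2. If the true bias is $1/4$, her hypothesis about coin 1 is both simple and correct. But $nD(f\|1/4)$ is almost surely unbounded as $n$ grows, so she returns to coin 2 in this case too.
\end{examplecont}

The next definition isolates the properties of $\dy$ that we use.

\begin{definition}[Ockham maps]
A map $\pla:M\to[0,1]$ is an \emph{Ockham map} if the sets $S_c=\{\nu\mid\pla(\nu)\ge c\}$, for $c>0$, are closed and the following hold.
\begin{enumerate}
\item[(O1)] Let $a$ be optimal in some world of positive plausibility. Then there is an analytic function $F_a$ of the urns in $J_a$, not constant on $M$, which for each $c>0$ takes only finitely many values on $\{\nu\in S_c\mid a\text{ is optimal in }\nu\}$.
\item[(O2)] For a dense set of reals $r$, the set $\{\nu\in M\mid V(\nu)=r\}$ is contained in some $S_c$.
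\item[(O3)] For each positive $\mu\in M$ there are $k,c>0$ such that, for all small $s>0$, some $\nu\in M$ has $\norm{\nu-\mu}\le s$ and $\pla(\nu)\ge cs^{2k}$.
\end{enumerate}
\end{definition}

By (O1), a plausible world makes a sharp prediction about the plan it recommends. By (O2), there are many values such that having that value is enough to make a world plausible. By (O3), the truth can be approximated at a polynomial cost.

\begin{proposition}\label{dyock}
If no $U_a$ is constant on $M$, then $\dy$ is an Ockham map. If moreover all $U_a$ are affine, (O3) holds with $k=1$.
\end{proposition}
\begin{proof} See appendix. \end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\pla$ be an Ockham map for a decision problem, and take any strategy that acts on $\pla$ from some fixed round on. Then in every positive world $\mu\in M$,
\[\Mis_T=O(\log T)\qquad\text{$\Prb_\mu$-almost surely.}\]
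In particular this holds for the dyadic map whenever no $U_a$ is constant on $M$.
\end{theorem}
\begin{proof} See appendix. \end{proof}

No identifiability is assumed: a bad plan may reveal nothing at all about the good ones. Note also that the formula for $\dy$ does not mention $M$. So the two kinds of update can be combined.

\begin{corollary}\label{announce}
Let an agent act on the dyadic map in a positive world $\mu\in M$. Suppose that, at finitely many moments depending on the history, she deletes worlds on being told true non-strict linear inequalities with rational coefficients. If these never make any $U_a$ constant, then $\Mis_T=O(\log T)$ almost surely.
\end{corollary}
\begin{proof}
There are countably many pairs $(M',t_0)$ of a possible final polytope and a round. For each pair, consider the strategy that imitates the agent before round $t_0$, and afterwards for as long as her polytope is $M'$, and otherwise acts on the dyadic map of $M'$. Theorem \ref{main} applies to each of these strategies. On every run the agent agrees with one of them.
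\end{proof}

What if some values are known? Call a plan $a$ \emph{blind} if all worlds of $M$ agree on the urns in $J_a$. Executing a blind plan teaches nothing. Such plans turn out to be the only obstacle.

\begin{theorem}\label{char}
For every decision problem the following are equivalent.
\begin{enumerate}
\item[(1)] Some plausibility map is reliable.
\item[(2)] For some plausibility map, every strategy acting on it has $\Mis_T=O(\log T)$ almost surely in every positive world of $M$.
\item[(3)] Either $V$ is constant on $M$, or no blind plan is optimal throughout a non-empty relatively open subset of $M$.
\end{enumerate}
\end{theorem}
\begin{proof} See appendix. \end{proof}

We turn to expectations and constants. Call a real $v$ \emph{generic} if for every $\eta>0$ there is $c>0$ such that $|v-z/2^j|\ge c\,2^{-(1+\eta)j}$ for all integers $z$ and $j\ge0$. Almost every real is generic, by the Borel--Cantelli lemma, and so is every non-dyadic rational. For a suboptimal plan $a$ in a bandit problem, put
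\[K_a(\mu)=\inf\{D(\mu_a\|x)\mid x\text{ a distribution on }O_a,\ U_a(x)\ge V(\mu)\}\in(0,\infty].\]
Then $1/K_a(\mu)$ is the constant in the lower bound of Lai and Robbins \cite{LR}, in the form given by Burnetas and Katehakis \cite{BK}.

\begin{theorem}\label{rates}
Suppose that no $U_a$ is constant on $M$. Take a strategy acting on $\dy$ and a positive world $\mu\in M$.
\begin{enumerate}
\item[(1)] If $a$ is suboptimal and $U_a(\mu)$ is generic, then $\E_\mu[n_T(a)]=O(\log T)$.
\item[(2)] In a bandit problem, each suboptimal $a$ has $\limsup_T n_T(a)/\log T\le 1/K_a(\mu)$ almost surely. If the values of all plans in $\mu$ are generic, then $\E_\mu[n_T(a)]/\log T\to1/K_a(\mu)$.
\item[(3)] In a bandit problem, suppose that each urn has an outcome paying more than $V(\mu)$. Let $\mu_t$ be a most plausible world in round $t$ in which $a_t$ is optimal. For every $\epsilon>0$, almost surely $\norm{\mu_t-\mu}\le\epsilon$ in all but $O(\log T)$ of the first $T$ rounds.
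\end{enumerate}
\end{theorem}
\begin{proof} See appendix. \end{proof}

Item (3) is the counterpart, for an agent who chooses her evidence, of the convergence theorem of \cite{BRS}.

\section{The Limits of Probability and Smoothness}

The dyadic map has three unusual features. It cannot be normalised to a probability. It vanishes on most worlds, typically including the true one. And its guarantee in expectation, unlike its almost sure guarantee, has exceptions. Among bounded maps none of these can be avoided.

\begin{theorem}\label{neg}
Consider the two-coin problem.
\begin{enumerate}
\item[(1)] Take a prior on $(0,1)^2$ that gives positive probability to $p\ne q$, and a discount factor $\gamma\in[0,1)$. A strategy that maximises posterior expected discounted payoff after every history is not reliable.
\item[(2)] If $\pla$ is bounded and reliable, then $\sum_\nu\pla(\nu)=\infty$, and $\{\nu\mid\pla(\nu)\ge c\}$ is nowhere dense for every $c>0$. In particular $\pla$ vanishes outside a meagre set and is not continuous.
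\item[(3)] For every bounded $\pla$ there are a strategy acting on it and a positive world in which $\E[\Mis_T]$ is not $O(T^\alpha)$ for any $\alpha<1$.
\end{enumerate}
\end{theorem}
\begin{proof} See appendix. \end{proof}

Item (1) is a version of the classical incomplete learning theorem \cite{Roth}, included for comparison. Items (1) and (2) rest on one observation. A reliable agent must return to both coins forever, in every positive world. But if her weights have a finite sum, or are bounded below on a region, there is a world in which she eventually settles on the correct belief for good. She then stops checking, and the same data could have come from a world where that belief is false.

\section{Conclusion and Comparison with Other Work}

We have shown that, in the problems of Theorem \ref{char}(3), a fixed plausibility map updated by the rule of \cite{BRS} is enough to reconcile acting on one's beliefs with learning to act optimally. Asking whether a fixed revision rule succeeds from a suitable initial ranking follows Baltag, Gierasimczuk and Smets \cite{BGS}, who did so for logical evidence received passively. They too had to leave the standard class of rankings, in their case the well-founded ones.

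The closest positive results that we know come from adaptive control. Borkar and Varaiya \cite{BV} showed that acting on the maximum likelihood estimate can fail. Kumar and Becker \cite{KB} repaired this by multiplying the likelihood by a factor $g(V(\nu))^{\alpha(t)}$, with $g$ increasing and $\alpha(t)\to\infty$. Liu et al.\ \cite{Liu} obtained logarithmic regret for that method in bandits. We share with this work the idea of a weight that depends only on $V(\nu)$. Their weight favours high values and grows with time, so it is not an initial plausibility. Ours has no preference for high values and never changes.

For agents who simply act on their estimates, the known results are largely negative. Banihashem et al.\ \cite{BHSS} prove failure for agents whose estimates stay within confidence intervals of a fixed level, and for myopic Bayesians. Slivkins, Xu and Zuo \cite{SXZ} show that over a finite model class the greedy algorithm succeeds exactly under a self-identifiability condition, and give a version with margins for infinite classes. Kaji, Kandori and Yamamoto \cite{KKY} study the under-learning caused by discounting. Positive results use diverse contexts \cite{BBK} or very many arms \cite{BHJK}. The two-coin problem has none of these helpful features, and Theorem \ref{main} applies to it.

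Several ingredients are borrowed. Charging a parameter for its digits, at precision $n^{-1/2}$, is the idea of minimum description length \cite{Ris,BC}. Code lengths give summable weights, however, so by Theorem \ref{neg} no code for whole worlds is reliable. It matters that $\dy$ charges for one number and leaves the rest free. In bandits, the resulting comparison between an empirical divergence and the logarithm of a count resembles the IMED index of Honda and Takemura \cite{HT}. That repeated testing eventually rejects a true sharp hypothesis is an old objection to optional stopping \cite{Ans}. Here it is what removes the exceptional worlds from Theorem \ref{main}. Our Lemma \ref{poly} is a form of Hoffman's bound \cite{Hof} and of conformal decomposition \cite{Roc}, and our changes of measure follow \cite{LR}.

We have not treated worlds with unknown zero probabilities, non-polyhedral knowledge, or the cost of computing a most plausible world. Outside bandit problems we make no claim about the constant in front of $\log T$.

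\section*{Appendix}

Fix a decision problem and a positive world $\mu\in M$. Put $\theta=\min_o\mu(o)$ and $\rho=(\theta/2)^H$. Probabilities refer to $\mu$ unless stated otherwise. The letters $C,c$ denote positive constants that may change from line to line. They may depend on the problem, the map, $\mu$ and any tolerances already fixed, but never on the round or the history.

We generate the draws from $m$ independent i.i.d.\ sequences, one for each urn. Let $f_{i,n}$ be the frequency vector of the first $n$ entries of the $i$-th sequence. Put
\[R_t(\nu)=\sum_i N_t(i)\,D(f_{i,N_t(i)}\|\nu_i),\qquad R_t^*=\min_{\nu\in M}R_t(\nu),\qquad \ell=-\log\pla,\]
where unused urns contribute $0$. Then $\pla_t$ is proportional to $e^{-\ell-R_t}$. Up to a term that does not depend on the world $\nu$,
\begin{equation}\label{psi}
R_t(\nu)=\sum_o\psi_o(\nu(o)),\qquad\text{where }\psi_o(x)=N_t(i)\,x-N_t(o)\log x\ \text{ for }o\in O_i.
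\end{equation}
We have $\psi_o''\ge N_t(o)$ on $(0,1]$. In particular $R_t$ is convex.

We begin with two geometric lemmas.

\begin{lemma}\label{poly}
There is $\kappa\ge1$ such that for all $x,y\in M$:
\begin{enumerate}
\item[(1)] For every set $J$ of urns, some $z\in M$ agrees with $y$ on $J$ and has $\norm{z-x}\le\kappa\norm{y-x}_J$.
\item[(2)] For every $o$ with $x(o)\ne y(o)$ there is a vector $g$ such that $x+g\in M$, each coordinate of $x+g$ lies between those of $x$ and $y$, $|g(o)|\ge|y(o)-x(o)|/\kappa$, and $\norm g\le\kappa|g(o)|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the coordinate functions together with the linear forms that define $M$. Requiring each of them to be $\ge0$, $\le0$ or $=0$ gives finitely many polyhedral cones. Fix finitely many generators for each. Take the cone given by the signs of the forms at $y-x$, and write $y-x=\sum_l g_l$, where the $g_l$ are non-negative multiples of its generators.

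If $g$ is the sum of some of the $g_l$, the value of each form at $x+g$ lies between its values at $x$ and $y$. Hence $x+g\in M$, and $|g_l(o)|\le|y(o)-x(o)|$ for all $l,o$. As there are finitely many generators, some $\kappa_0\ge1$ bounds the number of terms and satisfies $\norm{g_l}\le\kappa_0|g_l(o)|$ whenever $g_l(o)\ne0$. Put $\kappa=\kappa_0^2$. For (1), add to $x$ all terms that do not vanish on $J$. For (2), take the term with the largest $|g_l(o)|$.
\end{proof}

\begin{lemma}\label{analytic}
For each $a$ in some set of plans, let $F_a$ be an analytic function of the urns in $J_a$ that is not constant on $M$. Then there are a vector $\delta$ with $\mu+\delta\in M$, and $c,k>0$, such that for all small $s>0$, all these $a$ and all $\nu\in M$,
\[\norm{\nu-(\mu+s\delta)}_{J_a}\le cs\quad\Longrightarrow\quad |F_a(\nu)-F_a(\mu)|\ge cs^k.\]
If all $F_a$ are affine, we can take $k=1$.
\end{lemma}
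\begin{proof}
Let $L$ be the span of $M-\mu$, and $L_a$ its projection to the coordinates of $J_a$. The function $x\mapsto F_a(\mu+x)-F_a(\mu)$ does not vanish identically near $0$ in $L_a$. Otherwise, by analyticity, $F_a$ would be constant on every segment from $\mu$ in $M$. Let $P_a$ be the lowest non-zero homogeneous part of its Taylor series on $L_a$, of degree $k_a$.

Since $M-\mu$ has non-empty interior in $L$, it contains a $\delta$ at whose projections all $P_a$ are non-zero. For $x\in L_a$ close enough to the projection of $\delta$, $|P_a(x)|$ is bounded away from $0$, and $F_a(\mu+sx)-F_a(\mu)=s^{k_a}(P_a(x)+O(s))$ uniformly in $x$. Apply this to the projection of $(\nu-\mu)/s$, and put $k=\max_a k_a$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{dyock}]
As $V$ is bounded and continuous, each $S_c$ is a finite union of level sets of $V$, and is closed. So (O1) holds with $F_a=U_a$. The dyadic rationals witness (O2).

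For (O3), apply Lemma \ref{analytic} to the $U_a$. For small $s$, a plan that is optimal in $\mu+s\delta$ is also optimal in $\mu$, so $|V(\mu+s\delta)-V(\mu)|\ge cs^k$. On the segment between these two worlds $V$ therefore takes a value $z/2^j$ with $2^{-j}\ge cs^k/2$. The world where it does so is within $s$ of $\mu$ and has plausibility at least $c^2s^{2k}/4$.
\end{proof}

The next two lemmas hold for every strategy. Put
\[G_T=\sum_i\max_{1\le n\le HT}nD(f_{i,n}\|\mu_i),\qquad W=\sup_t\ \max_{a,\ i\in J_a,\ o\in O_i}\Big(\frac\rho2\,n_t(a)-N_t(o)\Big).\]
Note that $R_t^*\le R_t(\mu)\le G_T$ for $t\le T$.

\begin{lemma}\label{noise}
(1) $G_T=O(\log\log T)$, both almost surely and in each $L^r$ with $r<\infty$.

(2) In every world whose coordinates are all at least $\theta/2$, $\Prb(W>x)\le|A||O|e^{-x}$.
\end{lemma}
\begin{proof}
(1) By Proposition \ref{facts}(1), $D(f_{i,n}\|\mu_i)\le C\norm{f_{i,n}-\mu_i}^2$. The almost sure bound is then the law of the iterated logarithm. By Hoeffding's maximal inequality, the probability that $n(f_{i,n}(o)-\mu(o))^2>x$ for some $n\in[2^l,2^{l+1})$ is at most $2e^{-x}$. Summing over the blocks gives $\Prb(G_T>Cx)\le Ce^{-x}\log T$, and hence the moment bounds.

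(2) Each execution of $a$ produces the outcome $o$ with conditional probability at least $\rho$. Since $e^{\rho/2}(1-\rho(1-e^{-1}))\le1$, the process $\exp(\rho n_t(a)/2-N_t(o))$ is a supermartingale starting at $1$. Apply the maximal inequality for non-negative supermartingales.
\end{proof}

The following lemma says that a world close to the truth always fits the data nearly as well as any world, however unevenly the urns have been sampled.

\begin{lemma}\label{local}
For $\epsilon>0$ let
\[Z_\epsilon=\sup_t\Big(\min\{R_t(\xi)\mid\xi\in M,\ \norm{\xi-\mu}\le\epsilon\}-R_t^*\Big).\]
Then $\E[e^{\beta Z_\epsilon}]<\infty$ for every $\beta\in(0,1)$.
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $\beta':=\beta(1+\eta)<1$. We define $1=\epsilon_0>\epsilon_1>\dots>\epsilon_{m+1}>0$. Given $\epsilon_l$, choose $\gamma_l\in(0,\epsilon_l/2]$ such that $\norm{f-\mu_i}<\gamma_l$ implies $D(f\|\mu_i)\le\epsilon_l^2/4$. Then choose $\epsilon_{l+1}\le\epsilon/\kappa$ so small that every world $z$ with $\norm{z-\mu}\le\kappa\epsilon_{l+1}$ has
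\[\log\frac{\mu(o)}{z(o)}\le\sigma_l:=\min(\epsilon_l^2/4,\ 2\eta\gamma_l^2)\qquad\text{for all }o.\]
For such $z$ we have $D(f\|z_i)\le D(f\|\mu_i)+\sigma_l$ for every $f$.

Let $\nu$ minimise $R_t$ on $M$. One of the $m+1$ intervals $(\epsilon_{l+1},\epsilon_l]$ contains none of the $m$ numbers $\norm{\nu_i-\mu_i}$. Fix this $l$, and let $J$ be the set of urns with $\norm{\nu_i-\mu_i}\le\epsilon_{l+1}$. By Lemma \ref{poly}(1) some $z\in M$ agrees with $\nu$ on $J$ and has $\norm{z-\mu}\le\kappa\epsilon_{l+1}\le\epsilon$.

Take $i\notin J$, so that $\norm{\nu_i-\mu_i}>\epsilon_l$, and write $f=f_{i,N_t(i)}$. If $\norm{f-\mu_i}<\gamma_l$, then
\[D(f\|z_i)\le\epsilon_l^2/2\le2\norm{f-\nu_i}^2\le D(f\|\nu_i).\]
Otherwise $D(f\|\mu_i)\ge2\gamma_l^2$, and so $D(f\|z_i)\le(1+\eta)D(f\|\mu_i)$. Thus $R_t(z)-R_t(\nu)\le(1+\eta)\sum_iY_i$, where
\[Y_i=\sup\{nD(f_{i,n}\|\mu_i)\mid n\ge1,\ \norm{f_{i,n}-\mu_i}\ge\gamma_*\},\qquad\gamma_*=\min_l\gamma_l,\]
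and $\sup\emptyset=0$. The $Y_i$ are independent and do not depend on $t$. By Proposition \ref{facts}(1) and (2),
\[\E[e^{\beta'Y_i}]\le1+\sum_n(n+1)^{|O|}e^{-2(1-\beta')\gamma_*^2n}<\infty.\qedhere\]
\end{proof}

Now fix an Ockham map, and a strategy that acts on it in all rounds $t\ge t_0$. Only these rounds are considered below. The function $\pla_t$ is upper semicontinuous on the compact set $M$, so it attains its maximum. The maximum is positive by (O3). Let $\mu_t$ be a maximiser in which $a_t$ is optimal. It minimises $\ell+R_t$. Define the \emph{excess cost}
\[\ex_t=\ell(\mu_t)+R_t(\mu_t)-R_t^*.\]
Both $\ell(\mu_t)$ and $R_t(\mu_t)-R_t^*$ are non-negative.

\begin{lemma}\label{upper}
Let $k$ be as in (O3). For all large $T$ and all $t\le T$,
\begin{equation}\label{cost}
R_t(\mu_t)\le k\log T+C(1+G_T).
\end{equation}
Moreover, if $\norm{\mu_t-\mu}_{J_a}\ge x>0$ or $|U_a(\mu_t)-U_a(\mu)|\ge x>0$, then
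\begin{equation}\label{count}
n_t(a)\le C\Big(\frac{R_t(\mu_t)+G_T}{x^2}+W\Big),
\end{equation}
with $C$ independent of $x$.
\end{lemma}
\begin{proof}
Take $\nu$ from (O3) with $s=T^{-1/2}$. Then $\ell(\nu)\le k\log T+C$. For large $T$ all coordinates of $\nu$ are at least $\theta/2$, so Proposition \ref{facts}(1) gives $R_t(\nu)\le C(R_t(\mu)+HTs^2)$. Comparing $\mu_t$ with $\nu$ yields \eqref{cost}.

The same proposition gives $N_t(i)\norm{\mu_t-\mu}_{\{i\}}^2\le R_t(\mu_t)+R_t(\mu)$ for each urn $i$. As $U_a$ is Lipschitz, either hypothesis provides an $i\in J_a$ with $\norm{\mu_t-\mu}_{\{i\}}\ge cx$. Finally $n_t(a)\le(2/\rho)(N_t(i)+W)$ by the definition of $W$.
\end{proof}

The central step is that the agent's simple hypotheses cannot keep fitting the data, even if one of them is true.

\begin{lemma}\label{unbounded}
Almost surely $\sup_t\ex_t=\infty$.
\end{lemma}
\begin{proof}
Fix an integer $B$, and let $E$ be the event that $\ex_t\le B$ for all $t\ge t_0$. We find $\gamma>0$ such that $\Prb_\mu(E\mid h)\le1-\gamma$ for every history $h$ of at least $t_0$ rounds. L\'evy's zero--one law then gives $\Prb_\mu(E)=0$, which proves the lemma.

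By (O1) there is a finite set $\Phi$ such that $\ex_t\le B$ implies $F_{a_t}(\mu_t)\in\Phi$. Apply Lemma \ref{analytic} to the $F_a$, call its constant $c_0$, and put $\mu^s=\mu+s\delta$. If $\norm{\nu-\mu^s}_{J_a}\le c_0s$, then $F_a(\nu)$ differs from $F_a(\mu)$, but only by $O(s)$. For small $s$ it is therefore not in $\Phi$. So for small $s$,
\begin{equation}\label{far}
\ex_t\le B\quad\Longrightarrow\quad\norm{\mu_t-\mu^s}_{J_{a_t}}>c_0s.
\end{equation}

Put $s=\Gamma/\sqrt n$. The constant $\Gamma$ will be chosen below, independently of $h$, and then $n$ is taken large depending on $\Gamma$ and $h$. Consider the $|A|n+1$ rounds after $h$, \emph{in the world $\mu^s$}. In one of them, say $t$, the chosen plan has already been used $n$ times since $h$. For large $n$, each of the following has conditional probability at least $3/4$:
\begin{enumerate}
\item[(i)] $N_t(o)\ge\rho n/4$ for all outcomes $o$ of urns in $J_{a_t}$;
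\item[(ii)] $|N_t(o)-N_t(i)\mu^s(o)|\le C_1\sqrt n$ for all urns $i$ and all $o\in O_i$.
\end{enumerate}
For (i), use Lemma \ref{noise}(2) with the counts started after $h$. For (ii), the quantity inside the absolute value is a martingale in the successive draws. Its increments are bounded by $1$, it starts below $\sqrt n$ in absolute value, and it runs for at most $2H|A|n$ steps. Kolmogorov's maximal inequality gives a $C_1$ that depends only on $H$, $|A|$ and $|O|$.

Suppose that (i) and (ii) hold and that $\ex_t\le B$. By \eqref{far}, some outcome $o$ of an urn in $J_{a_t}$ has $|\mu_t(o)-\mu^s(o)|>c_0s$. Apply Lemma \ref{poly}(2) with $x=\mu_t$ and $y=\mu^s$, and scale $g$ down so that $|g(o)|=c_0s/\kappa$. Then $\mu_t+g\in M$ and $\norm g\le c_0s$. Adding $g$ moves each coordinate $o'$ towards $\mu^s(o')$ without passing it. Integrating $\psi_{o'}'$ along this move, and using $\psi_{o'}''\ge N_t(o')$, we get
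\[\psi_{o'}\big(\mu_t(o')+g(o')\big)-\psi_{o'}\big(\mu_t(o')\big)\le g(o')\,\psi_{o'}'\big(\mu^s(o')\big)-\tfrac12N_t(o')\,g(o')^2.\]
By (ii), $|\psi_{o'}'(\mu^s(o'))|\le2C_1\sqrt n/\theta$. Summing over $o'$ as in \eqref{psi}, and using (i) for $o'=o$,
\[R_t(\mu_t+g)-R_t(\mu_t)\le\frac{2|O|c_0C_1}{\theta}\,\Gamma-\frac{\rho c_0^2}{8\kappa^2}\,\Gamma^2.\]
Choose $\Gamma$ so that the right side is less than $-B$. Then $R_t(\mu_t)-R_t^*>B$, which contradicts $\ex_t\le B$.

So in the world $\mu^s$, given $h$, the excess cost exceeds $B$ in one of these rounds with probability at least $1/2$. The rounds contain at most $2H|A|n$ draws, and $D(\mu^s_i\|\mu_i)\le|O|s^2/\theta$. By Proposition \ref{facts}(3), applied after $h$, the same event has conditional probability in $\mu$ at least
\[\gamma=\tfrac14\exp\big(-4H|A||O|\Gamma^2/\theta\big).\]
This number does not depend on $h$.
\end{proof}

Let $J_\infty$ be the random set of urns that are drawn from infinitely often. We show next that these urns determine the optimal value.

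\begin{lemma}\label{fibre}
Almost surely, every $\nu\in M$ that agrees with $\mu$ on $J_\infty$ has $V(\nu)=V(\mu)$.
\end{lemma}
\begin{proof}
Take a run on which $\ex_t$ is unbounded and all $Z_\epsilon$ are finite. Suppose $\nu$ is a counterexample. Moving it slightly towards $\mu$, we may assume that it is positive. Choose $r$ as in (O2) strictly between $V(\nu)$ and $V(\mu)$. Choose $\epsilon$ so small that, on the $\epsilon$-ball around $\mu$ and the $\kappa\epsilon$-ball around $\nu$, the function $V$ lies on opposite sides of $r$, and all coordinates exceed some $\theta'>0$.

In round $t$, take $\xi\in M$ within $\epsilon$ of $\mu$ with $R_t(\xi)\le R_t^*+Z_\epsilon$. By Lemma \ref{poly}(1), some $\xi'\in M$ within $\kappa\epsilon$ of $\nu$ agrees with $\xi$ on $J_\infty$. Some $\zeta$ on the segment from $\xi$ to $\xi'$ has $V(\zeta)=r$. By (O2), $\ell(\zeta)$ is bounded independently of $t$. Also $\zeta$ agrees with $\xi$ on $J_\infty$. Hence $R_t(\zeta)-R_t(\xi)\le N\log(1/\theta')$, where $N<\infty$ is the total number of draws ever made from the other urns. Since $\ex_t\le\ell(\zeta)+R_t(\zeta)-R_t^*$, the excess cost is bounded, a contradiction.
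\end{proof}

Call round $t$ \emph{$\Delta$-pessimistic} if $V(\mu_t)\le V(\mu)-\Delta$.

\begin{lemma}\label{pess}
For each $\Delta>0$ there is $\epsilon\in(0,1)$ such that, in every $\Delta$-pessimistic round,
\begin{equation}\label{key}
\ell(\mu_t)+\epsilon\,\big(R_t(\mu_t)-R_t^*\big)\le C+(1-\epsilon)Z_\epsilon.
\end{equation}
Almost surely there are only finitely many such rounds.
\end{lemma}
\begin{proof}
Let $\Lambda\ge\Delta$ be a Lipschitz constant for $V$, and put $\epsilon=\Delta/(6\Lambda)$. Choose $r$ as in (O2) between $V(\mu)-2\Delta/3$ and $V(\mu)-\Delta/3$. In a $\Delta$-pessimistic round, take $\xi\in M$ within $\epsilon$ of $\mu$ with $R_t(\xi)\le R_t^*+Z_\epsilon$. Then $V(\mu_t)\le r-\Delta/3$ and $V(\xi)\ge r+\Delta/6$. So some $\zeta=(1-\lambda)\mu_t+\lambda\xi$ has $V(\zeta)=r$, and the Lipschitz bound forces $\epsilon\le\lambda\le1-\epsilon$. By the minimality of $\mu_t$, (O2) and convexity,
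\[\ell(\mu_t)+R_t(\mu_t)\le C+(1-\lambda)R_t(\mu_t)+\lambda(R_t^*+Z_\epsilon).\]
Rearranging gives \eqref{key}.

Suppose there are infinitely many $\Delta$-pessimistic rounds, and let $\nu$ be a limit point of $\mu_t$ along them. By \eqref{key}, $R_t(\mu_t)-R_t^*$ is bounded along them. For any $\eta>0$, take $\xi_t\in M$ within $\eta$ of $\mu$ with $R_t(\xi_t)\le R_t^*+Z_\eta$. The midpoint of $\mu_t$ and $\xi_t$ lies in $M$, so $R_t$ is at least $R_t^*$ there. With $\psi_o''\ge N_t(o)$ this gives
\[\sum_oN_t(o)\big(\mu_t(o)-\xi_t(o)\big)^2\le4\big(R_t(\mu_t)-R_t^*+Z_\eta\big).\]
Almost surely $N_t(o)\to\infty$ for all outcomes of urns in $J_\infty$. Hence $\norm{\nu-\mu}_{J_\infty}\le\eta$ for every $\eta$. But $V(\nu)\le V(\mu)-\Delta$, which by Lemma \ref{fibre} happens with probability $0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Let $a$ be suboptimal in $\mu$, and put $\Delta=(V(\mu)-U_a(\mu))/2$. By Lemma \ref{pess}, almost surely all late rounds have $V(\mu_t)>V(\mu)-\Delta$. If $a_t=a$ in such a round, then $U_a(\mu_t)=V(\mu_t)>U_a(\mu)+\Delta$. By \eqref{cost} and \eqref{count}, $n_t(a)\le C(\log T+G_T+W)$ for $t\le T$. Apply this to the last use of $a$ before round $T$. Lemma \ref{noise} gives $n_T(a)=O(\log T)$, and we sum over $a$. The last claim follows from Proposition \ref{dyock}.
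\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{char}]
Clearly (2) implies (1). In the other two steps we use that an analytic function on $M$ either vanishes identically or has a nowhere dense zero set.

\emph{(1) implies (3).} Suppose that $V$ is not constant, and that a blind plan $b$ is optimal on a non-empty open subset of $M$. In that set choose a positive $\nu$ in which the only optimal plans are those with $U_a\equiv U_b$ on $M$. Each of these is permitted exactly when $b$ is.

Given a reliable map, take a strategy acting on it that chooses $b$ whenever $b$ is permitted. By reliability in $\nu$, it chooses $b$ after some history $h$ of positive probability. Executing $b$ multiplies all plausibilities by the same positive number, so after $h$ it chooses $b$ forever. As $U_b$ is constant and $V$ is not, $b$ is suboptimal in some positive world. The history $h$ has positive probability there too, contradicting reliability.

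\emph{(3) implies (2).} If $V$ is constant, choose a positive $\nu$ in which every plan with $U_a\not\equiv V$ is suboptimal. Let $\pla$ be the indicator of $\{\nu\}$. The agent then makes no mistakes at all.

Otherwise, the set $M'$ of worlds in which no blind plan is optimal is dense in $M$. Choose finite sets $Q_j\subseteq M'$, for $j\ge0$, such that every world of $M$ is within $2^{-j}$ of $Q_j$. Let $\pla'(\nu)=4^{-j}$ for the least $j$ with $\nu\in Q_j$, and $0$ if there is none. Let $\pla''(\nu)=0$ if $V(\nu)$ equals the value of some plan whose value is constant, and $\pla''(\nu)=\dy(\nu)$ otherwise. Put $\pla=\max(\pla',\pla'')$.

Each $S_c$ is the union of a finite set and finitely many level sets of $V$, so it is closed. The map $\pla''$ ensures (O2), and $\pla'$ ensures (O3). For (O1) there are three cases. If $U_a$ is not constant, take $F_a=U_a$. If $a$ is blind, it is optimal in no world of positive plausibility. If $U_a$ is constant but $a$ is not blind, then $a$ is optimal in only finitely many worlds of $S_c$, and we take for $F_a$ a non-constant coordinate of an urn in $J_a$. So Theorem \ref{main} applies.
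\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rates}]
(1) Fix any $\Delta$ with $0<\Delta\le(V(\mu)-U_a(\mu))/2$. Take $\epsilon$ from Lemma \ref{pess} and write $Z=Z_\epsilon$. Suppose that $a_t=a$ in a $\Delta$-pessimistic round $t\le T$. Then $U_a(\mu_t)=V(\mu_t)$ has the form $z/2^j$, where $4^j=e^{\ell(\mu_t)}\le Ce^{(1-\epsilon)Z}$ by \eqref{key}. Since $U_a(\mu)$ is generic,
\[|U_a(\mu_t)-U_a(\mu)|^2\ge c\,4^{-(1+\epsilon)j}\ge c\,e^{-(1-\epsilon^2)Z}.\]
Also $R_t(\mu_t)\le G_T+C(1+Z)$ by \eqref{key}. So \eqref{count} gives
\[n_t(a)\le X_T:=C\big((1+G_T+Z)\,e^{(1-\epsilon^2)Z}+W\big).\]
By H\"older's inequality and Lemmas \ref{noise} and \ref{local}, $\E[X_T]=O(\log\log T)$.

If $a_t=a$ in a round that is not $\Delta$-pessimistic, then $n_t(a)\le X_T':=C(\log T+G_T+W)$, as in the proof of Theorem \ref{main}. Considering the last use of $a$ gives $n_T(a)\le1+X_T+X_T'$. This proves (1).

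(2) Here $k=1$. Let $0<K<K_a(\mu)$. By compactness and the lower semicontinuity of $D$, we can choose $\Delta$ so small that $D(f\|x)\ge K$ whenever $\norm{f-\mu_a}\le\Delta$ and $U_a(x)\ge V(\mu)-\Delta$. Let $\tau$ be the last $n$ with $\norm{f_{a,n}-\mu_a}>\Delta$, or $0$ if there is none. Then $\E[\tau]<\infty$ by Hoeffding's inequality.

If $a_t=a$ in a round that is not $\Delta$-pessimistic, and $n_t(a)>\tau$, then $Kn_t(a)\le R_t(\mu_t)$. By \eqref{cost} we may therefore take
\[X_T'=\tau+\frac{\log T+C(1+G_T)}K.\]
Let $K\to K_a(\mu)$. Lemma \ref{pess} gives the almost sure bound. If $U_a(\mu)$ is generic, the argument for (1) gives $\limsup_T\E[n_T(a)]/\log T\le1/K_a(\mu)$.

For the matching lower bound we may assume $K_a(\mu)<\infty$. Then some outcome of urn $a$ pays more than $V(\mu)$. So there are positive worlds $\nu$ that differ from $\mu$ only on urn $a$, have $U_a(\nu)>V(\mu)$, and have $D(\mu_a\|\nu_a)$ arbitrarily close to $K_a(\mu)$. In such a $\nu$ all plans other than $a$ are suboptimal and have generic values. Let $E$ be the event $n_T(a)\le T/2$. By (1) and Markov's inequality, $\Prb_\mu(E)\to1$ and $\Prb_\nu(E)=O(T^{-1}\log T)$. Proposition \ref{facts}(3), with the two worlds exchanged, gives $\E_\mu[n_T(a)]\,D(\mu_a\|\nu_a)\ge(1-o(1))\log T$.

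(3) Changing any one urn can raise $V$. So by Lemma \ref{fibre} all urns are used infinitely often, and their frequencies converge. Fix a small $\eta>0$. By Lemma \ref{upper}, only $O(\log T)$ of the first $T$ rounds have $\norm{\mu_t-\mu}_{\{a_t\}}>\eta$.

For each urn $b$ choose a distribution $x_b$ within $C\eta$ of $\mu_b$ with $U_b(x_b)\le V(\mu)-\eta$. Here and below $C$ does not depend on $\eta$. In late rounds $V(\mu_t)>V(\mu)-\eta$. So for $b\ne a_t$, replacing the $b$-th component of $\mu_t$ by $x_b$ changes neither $V$ nor $\dy$. By minimality, $D(f\|(\mu_t)_b)\le D(f\|x_b)$ for the current frequency $f$ of urn $b$. The right side is eventually at most $C\eta^2$, so eventually $\norm{\mu_t-\mu}_{\{b\}}\le C\eta$. Choose $\eta$ small in terms of $\epsilon$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{neg}]
We first show:
\begin{itemize}
\item[($*$)] A reliable strategy almost surely tosses both coins infinitely often, in every positive world.
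\end{itemize}
Otherwise there are a positive world $(p,q)$ and a history $h$ after which, with positive probability, only one coin is tossed, say coin 1. That conditional probability does not depend on $q$, and $h$ is also possible in a positive world $(p,q')$ with $q'>p$. This contradicts reliability.

(1) Suppose the strategy is reliable. By ($*$), under the prior $(p,q)$ is almost surely a function of the infinite history. By L\'evy's theorem the posterior expectations $\E_t$ of $p$, $q$ and $\max(p,q)$ converge to their true values. Tossing coin 2 in round $t$ can be optimal only if
\[\E_t[q]+\frac\gamma{1-\gamma}\,\E_t[\max(p,q)]\ge\frac1{1-\gamma}\,\E_t[p].\]
When $p>q$ this eventually fails. The case $q>p$ is symmetric. As $p\ne q$ has positive prior probability, this contradicts ($*$).

(2) Scale $\pla$ so that $\pla\le1$, and take a strategy acting on it. Some positive world $\mu=(p,q)$ with $p\ne q$ has $\pla(\mu)>0$. For if not, then once all four outcomes have been seen, as they will be by ($*$), $\pla_t$ vanishes off the diagonal. Coin 1 is then permitted forever, and a strategy that always chooses it from then on violates ($*$). By symmetry, say $p>q$.

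Suppose that $\sum_\nu\pla(\nu)<\infty$. In the world $\mu$, each ratio $\pla_t(\nu)/\pla_t(\mu)$ with $\nu\ne\mu$ is a non-negative martingale. It tends to $0$, by ($*$) and the law of large numbers. The sum of these ratios is also a non-negative martingale. Its limit is unchanged when finitely many terms are removed, so by Fatou's lemma the limit has expectation $0$. Hence the agent eventually believes $\{\mu\}$ for good and stops tossing coin 2, contradicting ($*$).

For the second claim we need an estimate, valid for any positive world $(p,q)$ with $p-q=4d>0$. Suppose both observed frequencies are within $d$ of the biases. A world $\nu$ in which coin 2 is optimal differs by at least $d$ from one of these frequencies, so
\begin{equation}\label{rival}
\pla(\nu)\,e^{-R_t(\nu)}\le\exp\big(-2d^2\min(N_t(1),N_t(2))\big).
\end{equation}
Now suppose that $\{\pla\ge c\}$ is dense in some ball. We may take the ball to consist of positive worlds and, by symmetry, its centre $(p,q)$ to have $p>q$. In that world the pair of frequencies eventually stays in the ball, and then some $\nu$ has $\pla(\nu)e^{-R_t(\nu)}>c/2$. By ($*$) the right side of \eqref{rival} tends to $0$. So coin 2 is eventually never permitted, contradicting ($*$). As $\pla$ is not identically zero, it cannot be continuous.

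(3) If $\E[\Mis_T]=O(T^\alpha)$ with $\alpha<1$, then $\sum_l2^{-l}\Mis_{2^l}$ has finite expectation, so $\Mis_T/T\to0$ almost surely. The claim therefore holds when $\pla$ is not reliable.

So let $\pla\le1$ be reliable, and take a strategy acting on it. As in (2), take a positive $\mu=(p,q)$ with $\pla(\mu)>0$ and $p-q=4d>0$. Let $s_n$ be the number of Heads in the first $n$ tosses of coin 1, minus $pn$. In the world $\mu$, almost surely both counts tend to infinity, the count of coin 1 is eventually the larger, and $|s_n|\le\sqrt n$ for infinitely many $n$. Fix $\Gamma\ge2$. There is then a possible history $h$ with counts $n_1\ge n_2$, and frequency $f$ for coin 2, such that
\[|s_{n_1}|\le\sqrt{n_1},\qquad \Gamma/\sqrt{n_1}\le d,\qquad D(f\|q)\le d^2,\qquad \pla(\mu)\,e^{-\Gamma^2/(p(1-p))}>e^{-d^2n_2}.\]
Suppose that only coin 1 has been tossed since $h$, and that its current count $n$ has $|s_n|\le\Gamma\sqrt n$. By Proposition \ref{facts}(1), both frequencies are within $d$ of the biases, and $\pla(\mu)e^{-R_t(\mu)}>e^{-2d^2n_2}$. By \eqref{rival}, coin 1 must be tossed again.

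If $|s_n|\le\frac\Gamma2\sqrt n$, then by Kolmogorov's inequality the walk moves by at most $\frac\Gamma2\sqrt n$ during the next $3n$ tosses, with probability at least $1-3/\Gamma^2$. In that case $|s_{n'}|\le\Gamma\sqrt{n'}$ for $n\le n'\le4n$, and $|s_{4n}|\le\frac\Gamma2\sqrt{4n}$. So, given $h$, only coin 1 is tossed until round $T$ with probability at least $(1-3/\Gamma^2)^{\lceil\log_4T\rceil}$. This does not depend on the bias of coin 2.

Fix $q'\in(p,1)$, and let $|h|$ be the number of rounds in $h$. In the world $(p,q')$,
\[\E[\Mis_T]\ge\Prb(h)\,(T-|h|)\,(1-3/\Gamma^2)^{\lceil\log_4T\rceil},\]
where $\Prb(h)>0$. The world $(p,q')$ does not depend on $\Gamma$, and $\Gamma$ is arbitrary. So $\E[\Mis_T]$ is not $O(T^\alpha)$ for any $\alpha<1$.
\end{proof}

\end{document}
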